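# A SHORT PROOF OF THE BI-CRITERIA BOUNDS FOR ONLINE $k$-CENTER CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online $k$-center clustering, each arriving point is irrevocably made a center or assigned to an existing one. Yang, Xu, Xu and Zhang proved that an expected radius of $O(n/k)$ times the optimum can be achieved when the number of centers may exceed $k$ by two logarithmic factors. We derive their theorem from one application of the pigeonhole principle. A point is opened when its distance to the current center set $C$ is at least $2^{|C|/k-1}L$, where $L$ is the least distance among the first $k+1$ distinct points. A single inequality shows that the radius is at most four times the optimum and that $|C|\le k(3+\log\gamma)$, where $\gamma$ is the aspect ratio. We also give a short charging proof of the original bounds for the original probabilistic algorithms.

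*2020 Mathematics Subject Classification.* Primary: 90C27; Secondary: 68W27.

*Key words and phrases.* $k$-center, online clustering, bi-criteria competitive ratio.

## 1. Introduction.

For a finite set $P\subseteq\mathbb R^d$ and a positive integer $k$, the optimal $k$-center radius is
$$U^*:=\min_{C\subseteq P,\ |C|\le k}\ \max_{p\in P}\ \min_{c\in C}\|p-c\|.$$
Gonzalez [2] and Hochbaum and Shmoys [3] gave off-line $2$-approximation algorithms. Their analyses rest on the fact that two of any $k+1$ points share an optimal cluster.

In the online problem, $n$ points arrive one at a time. Each is either opened as a permanent center or assigned to an existing center. We measure both the size of the final center set $C$ and the largest assignment distance $U$. The problem is called semi-online (SOKCC) if $n$ is known in advance, and fully-online (FOKCC) otherwise.

Meyerson [7] introduced, for facility location, the rule of opening a point with probability proportional to its distance from the current centers. Liberty et al. [5] combined this rule with doubling phases for online $k$-means. Yang et al. [9] carried their method over to $k$-center and obtained the following theorem. Here $L^*$ is the least distance between distinct points of $P$, and $\gamma:=\operatorname{diam}(P)/L^*$.

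**Theorem 1.1** ([9, Theorems 3.3, 3.5, 4.1, 4.4 and Corollary 4.2]). *The SOKCC and the FOKCC have algorithms with $E[U]=O(nU^*/k)$ such that, respectively,*
$$E[|C|]=O\Big(k\Big(\log\frac{U^*}{L^*}\Big)^2\Big),\tag{1}$$
$$E[|C|]=O\Big(k\log\frac{U^*}{L^*}\,\log\frac{nU^*}{(k+1)L^*}\Big)=O\Big(k\log\gamma\,\log\frac{\gamma n}{k}\Big).\tag{2}$$

Logarithms have base $2$ unless indicated. Inside $O(\cdot)$ we read $\log x$ as $1+\log x$, since otherwise (1) and (2) would vanish when $U^*=L^*$. The proof in [9] cuts each optimal cluster into rings and counts the centers ring by ring. It then uses a stopping lemma from [5] and a tail estimate for the last phase.

The shortest earlier route that we know passes through the doubling algorithm of Charikar et al. [1], which maintains an $8$-approximation by merging clusters. Lattanzi and Vassilvitskii [4] observed that this algorithm changes its centers only $O(k)$ times per distance scale. Retaining every center that it ever uses gives radius $O(U^*)$ with $O(k\log\gamma)$ centers. These orders of magnitude are therefore implicit in earlier work, and we do not claim them as new. That route needs a merging procedure, an induction preserving separation and radius invariants across phases, and a count of the phases and of the centers in each.

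**Our contributions and techniques.** We give two independent arguments, each of which proves Theorem 1.1.

1. Our main proof uses a deterministic threshold that depends only on the number of open centers and an initial scale. It gives $U\le4U^*$ and $|C|\le k(3+\log(U^*/L^*))$ in both models. There are no phases, merges, inductive invariants or probabilities. We inspect the last $k+1$ centers once, and both bounds are read off the resulting inequality.
2. For a reader interested in the particular probabilistic algorithms of [9], we obtain all their bounds from one expectation. No rings, stopping lemma or tail estimate are needed.

The pigeonhole step comes from [2, 3], and geometrically growing thresholds come from [1]. Thresholds spaced more finely than by doubling appear in McCutchen and Khuller [6]. Our simplification is to make $|C|$ itself the exponent. The second argument uses Meyerson's observation [7] that paying $\alpha$ with probability $x/\alpha$ costs $x$ in expectation, and applies it to all phases at once.

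**Organizations.** Section 2 fixes notation. Sections 3 and 4 treat the SOKCC and the FOKCC, and complete the proof of Theorem 1.1. Section 5 contains the second argument, and Section 6 concludes.

## 2. Preliminaries.

The input sequence is arbitrary but fixed in advance. We assume $|P|>k$, so that $n>k$. Otherwise $U^*=0$, and opening every distinct point, as Algorithm 2 below does, is optimal. Since $U^*$ is a distance between two distinct points of $P$,
$$1\le U^*/L^*\le\gamma.\tag{3}$$

**Notations.**

- $\|p-C\|:=\min_{c\in C}\|p-c\|$, with $\|p-\emptyset\|:=+\infty$.
- $U$ is the largest distance from a point to the center that it receives on arrival. An opened point receives itself. Hence $U\ge\max_{p\in P}\|p-C\|$ for the final set $C$.
- The *optimal clusters* are the at most $k$ parts into which one fixed optimal solution divides $P$, with ties broken arbitrarily.

The triangle inequality through an optimal center gives
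$$\|p-q\|\le2U^*\quad\text{whenever $p$ and $q$ lie in the same optimal cluster.}\tag{4}$$

## 3. An adaptive threshold algorithm for the SOKCC.

The instructions of the semi-online algorithm in [9] use $U^*$ and $L^*$ as well as $n$. We use only one number $L\in(0,2U^*]$, and Section 4 shows how to do without it. When $j$ centers are open, the threshold is
$$r(j):=2^{j/k-1}L.$$
Thus $r$ is increasing, $r(k)=L$, and $r(j+k)=2r(j)$.

**Algorithm 1** An adaptive threshold algorithm for the SOKCC

**Input:** an integer $k$ and a number $L>0$

**Output:** a center set $C$

1. Set $C:=\emptyset$.
2. For each arriving point $p$, add $p$ to $C$ if $\|p-C\|\ge r(|C|)$. Otherwise assign $p$ to a nearest center.

**Theorem 3.1.** *If $0<L\le2U^*$, then Algorithm 1 satisfies*
$$U\le4U^*\qquad\text{and}\qquad|C|\le k\Big(3+\log\frac{U^*}{L}\Big).$$

**Proof.** Let $c_1,\dots,c_m$ be the centers in order of opening. We claim that
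$$r(m)\le4U^*.\tag{5}$$
If $m\le k$, then $r(m)\le L\le2U^*$. Otherwise two of the $k+1$ centers $c_{m-k},\dots,c_m$ share an optimal cluster, say $c_i$ and $c_j$ with $i<j$. By (4) and the rule that opened $c_j$,
$$2U^*\ \ge\ \|c_j-c_i\|\ \ge\ r(j-1)\ \ge\ r(m-k)\ =\ r(m)/2.$$
This proves (5).

Every assignment distance is below the threshold in force, so $U\le r(m)\le4U^*$. Moreover, (5) says that $2^{m/k-1}L\le4U^*$, which is the stated bound on $m$. $\square$

Take $L=L^*$, as (3) permits. Then $U\le4nU^*/k$ and $|C|\le3k(1+\log(U^*/L^*))^2$. This proves the semi-online part of Theorem 1.1.

**Remark 3.2.** Our $L^*$ is the one in the abstract of [9]. In Section 2 of that paper, the symbol denotes the least distance from an optimal center to another point of its cluster. That number also lies in $(0,U^*]$, so the same argument proves (1) under either definition.

## 4. The FOKCC.

Algorithm 1 can be run before $L$ is known, if $L$ is taken from the first points of the input as in [1, 5, 9].

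**Algorithm 2** An adaptive threshold algorithm for the FOKCC

**Input:** an integer $k$

**Output:** a center set $C$

1. Open the first $k+1$ distinct points, assigning any repeated point to its earlier copy. Let $L$ be the least distance between two of these centers.
2. Process the remaining points by Step 2 of Algorithm 1.

**Theorem 4.1.** *Algorithm 2 satisfies*
$$U\le4U^*\qquad\text{and}\qquad|C|\le k\Big(3+\log\frac{U^*}{L^*}\Big)\le k(3+\log\gamma).$$

**Proof.** Two of the first $k+1$ centers share an optimal cluster, so $L^*\le L\le2U^*$. Since $0<r(j)\le L$ for $j\le k$, Algorithm 1 with this $L$ would also open the first $k+1$ distinct points and no repeated point. The two runs therefore coincide, and Theorem 3.1 and (3) apply. $\square$

We have $n/k>1$ and $nU^*/((k+1)L^*)\ge1$. Hence Theorem 4.1 gives $U=O(nU^*/k)$ and (2), and the proof of Theorem 1.1 is complete. It also gives (1), with $L^*$ the least distance in $P$, without any advance information.

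## 5. The adaptive probabilistic algorithms.

This section is not needed for the proof above. It shows that the bounds for the algorithms of [9] themselves also have a short proof.

Both algorithms have the following form. After opening at most $k+1$ initial points, they work in phases $t=1,2,\dots$. In phase $t$, an arriving point $p$ is opened with probability
$$\min\{\|p-C\|/\alpha(t),\,1\},\qquad\alpha(t):=\beta^{t-1}\alpha(1),$$
and is otherwise assigned to a nearest center. Here $\beta\ge2$ is a constant and $\alpha(1)>0$ is not random. A phase ends as soon as the number of centers opened in it reaches a quota. The quota may vary, but it always lies between $3k$ and a non-random number $M$.

**Theorem 5.1.** *Put $A:=\alpha(1)+(\beta-1)nU^*/k$. Every algorithm of this form satisfies*
$$E[U]\le A\qquad\text{and}\qquad E[|C|]\le k+1+\lceil M\rceil\Big(1+\log_\beta\frac{A}{\alpha(1)}\Big).$$

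**Proof.** Let $T$ be the last phase. Charge $\alpha(t)$ to a point opened in phase $t$ if its optimal cluster already contains a point of $C$. Given the past, a point arriving in such a cluster is opened with probability at most $2U^*/\alpha(t)$, by (4). The expected total charge is therefore at most $2nU^*$.

At most $k$ openings of a phase escape the charge, so each completed phase has at least $2k$ charged openings. The total charge is therefore at least
$$2k\sum_{t<T}\alpha(t)=2k\,\frac{\alpha(T)-\alpha(1)}{\beta-1}.$$
Comparing the two estimates gives $E[\alpha(T)]\le A$.

A point with $\|p-C\|\ge\alpha(t)$ is always opened, so $U\le\alpha(T)$. This gives the first bound. For the second, note that $|C|\le k+1+\lceil M\rceil T$ and $T=1+\log_\beta(\alpha(T)/\alpha(1))$, and apply Jensen's inequality. $\square$

**Corollary 5.2.** *The two algorithms of [9] satisfy the bounds of Theorem 1.1.*

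**Proof.** The semi-online algorithm has quota $M=3k(1+\log(U^*/L^*))$. We may allow any initial value with $nL^*/k\le\alpha(1)\le nU^*/k$, and either definition of $L^*$. Then $A\le\beta nU^*/k$ and $A/\alpha(1)\le\beta U^*/L^*$. Theorem 5.1 gives the radius bound and (1).

The fully-online algorithm has $\beta=2$ and $\alpha(1)=(k+1)L/k$, where $L\in[L^*,2U^*]$ is the least distance among the first $k+1$ distinct points. Hence
$$A\le\frac{3nU^*}{k}\qquad\text{and}\qquad\frac{A}{\alpha(1)}\le\frac{3nU^*}{(k+1)L^*}.$$
Its quota is $3k(1+\log(U'/L'))$. Here $L'$ is the least distance between distinct points seen so far, and $U'$ is the largest cluster radius (or diameter) in an optimal clustering of those points.

More than $k$ distinct points have been seen, so $L^*\le L'\le U'$. Choose one seen point from each optimal cluster of $P$ that contains one. By (4), these cover all seen points within distance $2U^*$, so $U'\le4U^*$. We may thus take $M=3k(3+\log(U^*/L^*))$, and Theorem 5.1 gives the radius bound and (2). $\square$

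## 6. Concluding remarks.

When the threshold is a function of the number of centers, the two criteria of online $k$-center clustering reduce to the single inequality (5). Our proofs use only the triangle inequality, so they hold in every metric space. Since Algorithm 2 has no advance information, Theorem 4.1 also applies to every prefix of the input with more than $k$ distinct points, measured against the optimum of that prefix. The number of centers still depends on the aspect ratio. For online $k$-means in arbitrary order, Moshkovitz [8] shows that a constant approximation can require $\Omega(n)$ centers when this ratio is unrestricted.
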